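# Robust Influence Maximization for Hyperparametric Models at Square-Root Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit robust influence maximization in the independent cascade model when the edge probabilities are determined by an unknown $d$-dimensional hyperparameter. On a graph with $n$ nodes and $m$ edges, the algorithm of Kalimeris, Kaplun and Singer examines about $(nm/\epsilon)^d$ hyperparameters and attains the ratio $1-1/e$ up to an additive error $2\epsilon$. For the linear, logistic and probit models we attain $1-1/e$ in time $n^{d/2+O(1)}$, with no additive error and against the best distribution over seed sets. For every monotone Lipschitz link we attain $1-1/e$ up to an additive error $\epsilon n$ in time $\tilde O((\sqrt m/\epsilon)^d)\,\mathrm{poly}(n)$. Under the Strong Exponential Time Hypothesis, the exponent $d/2$ in this second bound is optimal up to an additive constant, and it rises to $d$ if monotonicity is dropped.

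## 1. Introduction

This paper concerns the computational cost of choosing influential individuals in a network whose diffusion model is known only up to a few parameters. Influence maximization goes back to Domingos and Richardson (2001) and to Kempe, Kleinberg and Tardos (2003). In the Independent Cascade (IC) model, each edge $e$ transmits information with probability $p_e$, and the task is to solve

$$\max_{|S|\le k} f_{\mathbf p}(S),$$

where $f_{\mathbf p}(S)$ is the expected size of the cascade started at $S$. This function is monotone and submodular, so the greedy algorithm achieves the ratio $1-1/e$ (Nemhauser et al., 1978).

### 1.1 Influence maximization with an unknown hyperparameter

**Robust influence maximization.** When $\mathbf p$ is uncertain, one asks for seeds that do well under every candidate model. He and Kempe (2016) and W. Chen et al. (2016) optimize the worst ratio to the optimum of each model. For the worst-case value over an explicit list of submodular functions, there are bi-criteria algorithms (Krause et al., 2008) and algorithms that return a distribution over sets (Krause et al., 2011; R. Chen et al., 2017). Wilder (2018) replaces the list by a best-response oracle and obtains the ratio $(1-1/e)^2$.

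**Hyperparametric models.** In a hyperparametric model (Kalimeris et al., 2018), $p_e=h(\theta^\top x_e)$ for a known feature vector $x_e$, a link $h$, and an unknown $\theta$ in a box $\Theta\subset\mathbb R^d$. Kalimeris, Kaplun and Singer (2019), henceforth KKS, consider Lipschitz links, with the linear, logistic and probit links as their examples. They show that influence is $nm$-Lipschitz in $\theta$, and that this constant is tight in the worst case. Their algorithm HIRO therefore runs multiplicative weights on about $(nm/\epsilon)^d$ sampled hyperparameters. Saha et al. (2025) carry this approach over to dynamic networks. We know of no algorithm with a smaller exponent.

Each additional feature thus costs a factor of $n^2$ on sparse graphs and $n^3$ on dense ones. This raises the following question.

> *How much must each dimension of the hyperparameter cost?*

### 1.2 Main result

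For the linear, logistic and probit models, a factor of about $\sqrt n$ per dimension suffices, however dense the graph is. In the table, $\mathrm{OPT}_{\rm set}$ is the robust value of the best seed set, and $\mathrm{OPT}\ge \mathrm{OPT}_{\rm set}$ is that of the best distribution over seed sets. Running times omit logarithms and a polynomial factor whose degree is independent of $d$.

| Links | Guarantee | Time | Source |
|---|---|---|---|
| Lipschitz | $(1-1/e)\mathrm{OPT}_{\rm set}-2\epsilon$ | $(nm/\epsilon)^d$ | KKS |
| linear, logistic, probit | $(1-1/e)\mathrm{OPT}$ | $n^{d/2}$ | Theorem 1 |
| monotone Lipschitz | $(1-1/e)\mathrm{OPT}$ | $(nmk)^{d/2}$ | Theorem 2 |
| monotone Lipschitz | $(1-1/e)\mathrm{OPT}-\epsilon n$ | $(\sqrt m/\epsilon)^d$ | Theorem 2 |

At error $\epsilon n$ the bound of KKS is $(m/\epsilon)^d$, so the last row halves the exponent of $m$. Theorem 3 shows, under the Strong Exponential Time Hypothesis (SETH), that the new exponent is optimal up to an additive constant and that monotonicity is needed to obtain it. For the three named links we also find a single set of $(d/2+o(1))k\ln n$ nodes with robust value $(1-\epsilon)\mathrm{OPT}_{\rm set}$, for any fixed $\epsilon$ (Corollary 1).

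**Techniques and their sources.** A cascade may test $m$ edges, but fewer than $n$ of the tests succeed. We use this to show that influence is a bounded holomorphic function on complex neighborhoods of radius about $n^{-1/2}$. On each such neighborhood it is close to a polynomial of logarithmic degree, which can be minimized directly. A general monotone link can have kinks. There we build a nonuniform cover of $\Theta$ from a random hyperplane arrangement.

Several ingredients are borrowed.

- Square-root bounds on the derivative of network reliability go back to Moore and Shannon (1956). The decision-tree argument in Lemma 1(a) follows O'Donnell and Servedio (2007) and its percolation analogues (Dewan and Muirhead, 2023; Hutchcroft, 2022).
- The sampling of hyperplanes is the $\epsilon$-net argument of Haussler and Welzl (1987).
- The outer loop of our algorithm is the online greedy method of Streeter and Golovin (2008).
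- One of the lower bounds uses the amplifier of Valiant (1984).

A related gap between $d$ and $d/2$ occurs in log-loss prediction, where Wu et al. (2022) obtain $d/2$ from a bounded Hessian. Our cover for monotone links needs no second derivative.

### 1.3 Paper organization

Section 2 fixes the model. Section 3 shows how to search $\Theta$ for a worst-case hyperparameter, and Section 4 turns this search into a robust optimization algorithm. Section 5 gives the lower bounds. Deferred proofs are in the appendices.

## 2. Preliminaries

**Influence functions.** Let $G=(V,E)$ be a simple directed graph with $n\ge3$ nodes and $m\ge1$ edges, and let $1\le k\le n$. Each edge $e$ is *live* independently with probability $p_e$. Let $r_A(S)$ count the nodes reachable from $S$ along the edges in $A$. Then

$$f_{\mathbf p}(S)=\sum_{A\subseteq E}r_A(S)\prod_{e\in A}p_e\prod_{e\notin A}(1-p_e).$$

This polynomial also defines $f_{\mathbf p}$ for complex $\mathbf p$. For a distribution $\mu$ over sets, write $f_{\mathbf p}(\mu)=\mathbb E_{S\sim\mu}f_{\mathbf p}(S)$. Coupling the edges gives, for $\mathbf p,\mathbf q\in[0,1]^m$,

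$$|f_{\mathbf p}(\mu)-f_{\mathbf q}(\mu)|\le nm\,\|\mathbf p-\mathbf q\|_\infty. \tag{1}$$

**Hyperparametric models.** Let $\Theta=\prod_i[a_i,b_i]\subseteq[-B,B]^d$ with $B\ge1$. We allow $a_i=b_i$, which provides an intercept. Each edge has features $x_e\in[-1,1]^d$ and probability $p_e(\theta)=h(\theta^\top x_e)$, which must lie in $[0,1]$ for all $\theta\in\Theta$. We write $f_\theta$ for $f_{\mathbf p(\theta)}$. A model is

- *stable*, as in KKS, if $|p_e(\theta)-p_e(\theta')|\le\|\theta-\theta'\|_1$ for all $e,\theta,\theta'$;
- *monotone* if $h$ is nondecreasing;
- *standard* if $h$ is the identity, the logistic function $\sigma(t)=1/(1+e^{-t})$, or the Gaussian distribution function $\Phi$.

Standard models are stable and monotone.

**Robust objectives.** With $\mu$ ranging over distributions on sets of size at most $k$, define

$$\mathrm{OPT}_{\rm set}=\max_{|S|\le k}\min_{\theta\in\Theta}f_\theta(S),\qquad \mathrm{OPT}=\max_\mu\min_{\theta\in\Theta}f_\theta(\mu).$$

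Seeds count as influenced, so $k\le\mathrm{OPT}_{\rm set}\le\mathrm{OPT}\le n$.

**Conventions.** As in KKS, $d$ and $B$ are constants. The notation $\tilde O$ hides factors polylogarithmic in $n$ and in the inverse error and failure parameters. The degree of $\mathrm{poly}(\cdot)$ is an absolute constant. Arithmetic and evaluations of $h$ and of elementary functions cost unit time.

By Hoeffding's inequality, $O(n^2\zeta^{-2}\log(1/\delta'))$ simulated cascades estimate an influence or a marginal influence within $\zeta$, except with probability $\delta'$. We divide the allowed failure probability $\delta$ among all randomized steps and argue on the event that they all succeed.

## 3. Searching the Hyperparameter Space

The goal of this section is to find a nearly worst hyperparameter for a given distribution of seeds. Sections 3.1 and 3.2 treat standard models, and Section 3.3 treats all monotone stable models. Constant accuracy will suffice, and we fix $\xi=1/90$.

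**Definition 1.** An *adversary for* $\Theta'\subseteq\Theta$ is a procedure that, given a sampler for $\mu$, returns $\theta\in\Theta$ with
$$f_\theta(\mu)\le\inf_{\theta'\in\Theta'}f_{\theta'}(\mu)+\xi.$$

### 3.1 Few activations imply smoothness

We measure a change in $p_e$ relative to $p_e(1-p_e)$, which to first order is the change in its log-odds. In this scale, the sensitivity of influence has a bound that does not involve $m$.

**Lemma 1.** *Let $S\ne\emptyset$.*

*(a) If $\mathbf p(t)\in[0,1]^m$ is differentiable and $|p_e'|\le\gamma p_e(1-p_e)$ for all $e$, then*
$$\Big|\frac{d}{dt}\ln f_{\mathbf p(t)}(S)\Big|\le\gamma\sqrt n.$$

*(b) If $\mathbf p\in[0,1]^m$ and $\mathbf q\in\mathbb C^m$ satisfy $|q_e-p_e|\le p_e(1-p_e)/(4\sqrt n)$ for all $e$, then $|f_{\mathbf q}(S)|\le2n$.*

*Proof.* Start with $S$ active. While some untested edge leads from an active node to an inactive one, test the first such edge in a fixed order, and activate its head if it is live. This defines a decision tree that does not depend on $\mathbf p$ and tests no edge twice on a path.

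At a leaf $\ell$, let $R(\ell)\le n$ be the number of active nodes. Exactly $R(\ell)-|S|$ tests on the path to $\ell$ were live. Let $\pi_{\mathbf p}(\ell)$ be the product of the factors $p_e$ or $1-p_e$ along this path. Then

$$f_{\mathbf p}(S)=\sum_\ell R(\ell)\pi_{\mathbf p}(\ell)$$

as an identity of polynomials. In both parts of the lemma, an edge with $p_e\in\{0,1\}$ is not perturbed. We delete its impossible branch and omit the corresponding terms below.

(a) Let $X_e$ indicate that $e$ is live, and write $f=f_{\mathbf p(t)}(S)$. Differentiating gives $f'=\mathbb E[RY]$, where

$$Y=\sum_{e\text{ tested}}\frac{p_e'(X_e-p_e)}{p_e(1-p_e)}.$$

In the order of testing, the summands are martingale differences. Hence

$$\mathbb E Y^2=\mathbb E\sum_{e\text{ tested}}\frac{(p_e')^2}{p_e(1-p_e)}\le\gamma^2\,\mathbb E\sum_{e\text{ tested}}p_e=\gamma^2\,\mathbb E\sum_{e\text{ tested}}X_e\le\gamma^2f.$$

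Also $\mathbb E R^2\le nf$. Cauchy–Schwarz gives $|f'|\le\gamma\sqrt n\,f$.

(b) Put $\gamma=1/(4\sqrt n)$ and $\beta=\gamma^2/(1-\gamma)^2\le1/(9n)$. At a test of $e$, give the live branch the weight $w_1=|q_e|^2/p_e$ and the other branch the weight $w_0=|1-q_e|^2/(1-p_e)$. Since $w_1\ge(1-\gamma)^2p_e$,

$$w_0+w_1=1+\frac{|q_e-p_e|^2}{p_e(1-p_e)}\le1+\gamma^2p_e\le1+\beta w_1.$$

Thus $w_0+(1-\beta)w_1\le1$. This also holds for a deterministic edge, if the deleted branch has weight $0$. Induction on the tree gives

$$\sum_\ell(1-\beta)^{R(\ell)-|S|}\frac{|\pi_{\mathbf q}(\ell)|^2}{\pi_{\mathbf p}(\ell)}\le1.$$

Every exponent is at most $n$, and $(1-\beta)^n\ge8/9$. By Cauchy–Schwarz and $\sum_\ell\pi_{\mathbf p}(\ell)=1$,

$$|f_{\mathbf q}(S)|\le n\sum_\ell|\pi_{\mathbf q}(\ell)|\le n\Big(\sum_\ell\frac{|\pi_{\mathbf q}(\ell)|^2}{\pi_{\mathbf p}(\ell)}\Big)^{1/2}\le n\sqrt{9/8}.\qquad\blacksquare$$

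The example by which KKS show that $nm$ is tight multiplies very small probabilities by a factor of $n$. That is a large change in log-odds, so it is consistent with Lemma 1.

Standard models satisfy the hypotheses of Lemma 1 in suitable coordinates. The verification is in Appendix A.

**Lemma 2.** *For every standard model there is a constant $K=K(d,B)\ge1$ with the following property. For each $\zeta\in(0,1)$ there are an explicit box $Z\subset\mathbb R^d$ with sides $O(\log(n/\zeta))$ and an explicit map $\kappa:Z\to\Theta$ such that:*

*(i) for every $\theta\in\Theta$, some $z\in Z$ satisfies $|f_\theta(S)-f_{\kappa(z)}(S)|\le\zeta$ for all $S$;*

*(ii) for every $z_0\in Z$, each function $q_e(z)=p_e(\kappa(z))$ extends holomorphically to a neighborhood of $\{z\in\mathbb C^d:\|z-z_0\|_\infty\le1/K\}$, and on this polydisc*
$$|q_e(z)-q_e(z_0)|\le K\|z-z_0\|_\infty\, q_e(z_0)\big(1-q_e(z_0)\big).$$

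### 3.2 Minimizing via interpolation

By Lemma 1(a), a grid of spacing $\epsilon/\sqrt n$ loses a factor $1-O(\epsilon)$. Lemma 1(b) lets us avoid this loss without refining the grid.

**Lemma 3.** *Every standard model has an adversary for $\Theta$ that runs in time $\tilde O(n^{d/2})\,\mathrm{poly}(n)$.*

*Proof.* We use two classical results.

- Interpolation at $D$ Chebyshev nodes has operator norm at most $1+\ln D$ in the uniform norm on $[-1,1]$ (Rivlin, 1974). Its $d$-fold tensor product therefore has norm at most $L=(1+\ln D)^d$.
- In a fixed number of real variables, feasibility of a system of rational polynomial inequalities is decidable in time polynomial in their number, degree and bit length (Renegar, 1992).

Apply Lemma 2 with $\zeta=\xi/4$. Divide $Z$ into $\tilde O(n^{d/2})$ boxes with half-widths $\rho_i\le1/(8K\sqrt n)$. For a box with center $z_0$, set

$$F(y)=f_{\mathbf q(z_0+(\rho_1y_1,\dots,\rho_dy_d))}(\mu).$$

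By Lemmas 2(ii) and 1(b), $F$ is holomorphic with $|F|\le2n$ on the complex polydisc $\|y\|_\infty\le2$. By Cauchy's estimate, its Taylor coefficient at $y^\alpha$ has modulus at most $2n\,2^{-|\alpha|}$. Deleting all monomials in which some exponent is at least $D$ therefore changes $F$ on $[-1,1]^d$ by at most

$$E_D=2^{d+1}dn\,2^{-D}.$$

Choose $D=O(\log n)$ with $(1+L)E_D\le\xi/12$. Estimate $F$ within $\xi/(12L)$ at the $D^d$ tensor Chebyshev nodes. These nodes correspond to real points of $\Theta$, so cascades can be simulated there. Interpolate the estimates, and round the coefficients to polylogarithmically many bits with uniform error at most $\xi/12$. Interpolation reproduces the truncated Taylor polynomial, so the resulting polynomial $\hat F$ satisfies

$$\max_{[-1,1]^d}|\hat F-F|\le(1+L)E_D+\frac{\xi}{12}+\frac{\xi}{12}\le\frac\xi4.$$

Next we minimize $\hat F$ on the cube. Binary search with feasibility tests finds $c$ with $\min\hat F\le c\le\min\hat F+\xi/8$. Halve the cube $O(\log n)$ times in each coordinate, always keeping a half on which $\hat F\le c$ is feasible. Markov's inequality for polynomials gives $|\partial_i\hat F|\le D^2(n+1)$ on the cube. So the center $\hat y$ of the last box satisfies $\hat F(\hat y)\le\min\hat F+\xi/4$. This minimization takes polylogarithmic time.

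Over all boxes of $Z$, return the hyperparameter with the smallest value $\hat F(\hat y)$. It loses $\xi/4$ in the minimization, $2\cdot\xi/4$ in passing between $F$ and $\hat F$, and $\xi/4$ in Lemma 2(i). Each box uses $\tilde O(n^2)$ simulations. $\blacksquare$

### 3.3 Covering $\Theta$ via random hyperplanes

For a link such as $\min\{1,\max\{0,t\}\}$, the log-odds of an edge change arbitrarily fast near a kink, and different edges have their kinks in different places. Monotonicity, however, bounds the total variation of the truncated log-odds of each edge. This lets us concentrate the cover where many edges change quickly.

**Lemma 4.** *For every monotone stable model and $\eta\in(0,1)$, one can construct a set $C\subseteq\Theta$ of size $\tilde O((\sqrt m/\eta)^d)$ in time $\tilde O((\sqrt m/\eta)^d)+\mathrm{poly}(n/\eta)$ such that the following holds with probability $1-\delta$. For every $\theta\in\Theta$ there is $\theta'\in C$ with*
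$$\big|\sqrt{f_\theta(\mu)}-\sqrt{f_{\theta'}(\mu)}\big|\le\eta\sqrt n\quad\text{for all }\mu.$$

*Proof.* Put $\tau=\eta^2/(16m)$, $\rho=\eta/\sqrt m\le 1$ and $\Lambda=\ln(1+1/\tau)$. Define

$$\tilde p_e(\theta)=\frac{p_e(\theta)+\tau}{1+2\tau},\qquad \psi_e(\theta)=\ln\frac{\tilde p_e(\theta)}{1-\tilde p_e(\theta)}\in[-\Lambda,\Lambda].$$

*The hyperplanes.* For each edge $e$ and each interval $[j\tau,(j+1)\tau]\subseteq\psi_e(\Theta)$ with $j\in\mathbb Z$, choose $\vartheta\in\Theta$ with $\psi_e(\vartheta)$ in that interval. Since $\psi_e$ is $(2/\tau)$-Lipschitz, bisection between the corners that minimize and maximize $\theta^\top x_e$ finds such a point in $O(\log(1/\tau))$ steps. Record the hyperplane $\{\theta:\theta^\top x_e=\vartheta^\top x_e\}$. This gives a multiset of $N\le2m\Lambda/\tau$ hyperplanes.

Let $J(\theta,\theta')$ count the hyperplanes that strictly separate $\theta$ from $\theta'$. At least $|\psi_e(\theta)-\psi_e(\theta')|/\tau-2$ of the intervals for $e$ lie strictly between $\psi_e(\theta)$ and $\psi_e(\theta')$. By monotonicity, each of them contributes to $J$. Therefore

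$$\sum_e|\psi_e(\theta)-\psi_e(\theta')|\le\tau\big(J(\theta,\theta')+2m\big). \tag{2}$$

*The cover.* Let $\Gamma=2d\ln(2N+1)+\ln(1/\delta)$ and $s=\lceil16\sqrt m\,\Lambda\Gamma/\eta\rceil$. If $N>0$, sample $s$ hyperplanes independently and uniformly from the multiset.

The points of $\mathbb R^d$ have at most $(2N+1)^d$ sign vectors with respect to $N$ hyperplanes. Fix two sign vectors that are opposite in more than $N\Gamma/s$ positions. The sample misses all these positions with probability at most $e^{-\Gamma}$. By a union bound, with probability $1-\delta$, every pair of points that no sampled hyperplane strictly separates satisfies

$$J(\theta,\theta')\le N\Gamma/s. \tag{3}$$

Add $O(1/\rho)$ axis-parallel hyperplanes, including those bounding $\Theta$, that cut $\Theta$ into boxes of $\ell_1$-diameter at most $\rho$. Let $C$ consist of the points of $\Theta$ that are the unique common point of some $d$ of the sampled or added hyperplanes. Enumerating $d$-tuples gives the stated size and time.

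Given $\theta$, intersect a closed grid box containing $\theta$ with one closed half-space containing $\theta$ for each sampled hyperplane. The result is a nonempty polytope, and any vertex $\theta'$ of it belongs to $C$. This vertex satisfies (3) and $\|\theta-\theta'\|_1\le\rho$.

*The error.* Let $P$ and $Q$ be the laws of the live-edge set under $\tilde{\mathbf p}(\theta)$ and $\tilde{\mathbf p}(\theta')$. We use the standard inequality $\|\sqrt P-\sqrt Q\|_2^2\le\mathrm{KL}(P\|Q)$, followed by stability, (2) and (3):

$$
\begin{aligned}
\|\sqrt P-\sqrt Q\|_2^2&\le \mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)\\
&=\sum_e\big(\tilde p_e(\theta)-\tilde p_e(\theta')\big)\big(\psi_e(\theta)-\psi_e(\theta')\big)\\
&\le\rho\Big(\frac{2m\Lambda\Gamma}{s}+2m\tau\Big)\le\frac{\eta^2}8+\frac{\eta^2}8.
\end{aligned}
$$

Let $r(A)=\mathbb E_{S\sim\mu}r_A(S)\le n$. The square roots of the influences under $P$ and $Q$ are $\|\sqrt{rP}\|_2$ and $\|\sqrt{rQ}\|_2$. By the triangle inequality they differ by at most $\sqrt n\,\|\sqrt P-\sqrt Q\|_2\le\eta\sqrt n/2$.

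Finally, $|\tilde p_e-p_e|\le\tau$. By (1), replacing $\tilde{\mathbf p}$ with $\mathbf p$ changes each of the two influences by at most $n\eta^2/16$, and hence each square root by at most $\eta\sqrt n/4$. $\blacksquare$

## 4. Reducing Robust Optimization to Best Response

HIRO keeps a weight for every hyperparameter in its cover. To use Lemma 3 we exchange the roles of the players: the weights are on nodes, and the hyperparameter is chosen in response to them.

**The BRIO algorithm.** The Best-Response Influence Optimizer keeps one distribution over nodes for each of the $k$ greedy steps.

> **Algorithm 1: BRIO**
>
> **Input:** a stable model, a budget $k$, and an adversary for $\Theta'\subseteq\Theta$.
>
> Set $T=\lceil k^2n^2\ln n/\xi^2\rceil$ and $\lambda=n^{-1}\sqrt{8\ln n/T}$. For $t=1,\dots,T$:
>
> 1. For $j\le k$, define a distribution on $V$ by $w_{t,j}(v)\propto\exp\big(\lambda\sum_{t'<t}\hat g_{t',j}(v)\big)$.
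> 2. Let $S_{t,j}$ denote the random set $\{v_1,\dots,v_j\}$, with $v_i\sim w_{t,i}$ independent. Let $\mu_t$ be the law of $S_{t,k}$.
> 3. Call the adversary on $\mu_t$ to obtain $\theta_t$.
> 4. For all $j$ and $v$, compute an estimate $\hat g_{t,j}(v)\in[0,n]$, accurate within $\xi/k$, of
> $$g_{t,j}(v)=\mathbb E\big[f_{\theta_t}(S_{t,j-1}\cup\{v\})-f_{\theta_t}(S_{t,j-1})\big].$$
> The expectation is over a fresh draw of $S_{t,j-1}$, with $\theta_t$ fixed.
>
> **Output:** the uniform distribution $\mathcal U$ on $O(n^2\log(n/\delta))$ independent samples from $\bar\mu=\frac1T\sum_t\mu_t$.

With budget $k$, the greedy ratio exceeds $1-1/e$ by $\Omega(1/k)$. Since $\mathrm{OPT}\ge k$, this surplus absorbs a constant additive error. The following lemma, proved in Appendix A, makes this precise.

**Lemma 5.** *BRIO makes $T$ calls to the adversary, uses $\tilde O(1)\,\mathrm{poly}(n)$ further time, and with probability $1-\delta$ satisfies*
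$$\inf_{\theta\in\Theta'}f_\theta(\mathcal U)\ge\Big(1-\frac1e+\frac1{18k}\Big)\mathrm{OPT}.$$

**Theorem 1.** *For the linear, logistic and probit models, BRIO runs in time $\tilde O(n^{d/2})\,\mathrm{poly}(n)$ and returns a uniform distribution $\mathcal U$ over sets of size at most $k$ such that, with probability at least $1-\delta$,*
$$\min_{\theta\in\Theta}\ \mathbb E_{S\sim\mathcal U}[f_\theta(S)]\ \ge\ \Big(1-\frac1e\Big)\mathrm{OPT}\ \ge\ \Big(1-\frac1e\Big)\max_{|S|\le k}\min_{\theta\in\Theta}f_\theta(S).$$

*Proof.* Apply Lemma 5 with $\Theta'=\Theta$ and the adversary of Lemma 3. $\blacksquare$

**Theorem 2.** *For every monotone stable model and $\epsilon\in(0,1)$, each of the following can be achieved with probability at least $1-\delta$:*

*(a) $\min_{\theta\in\Theta} f_\theta(\mathcal U)\ge(1-1/e)\mathrm{OPT}-\epsilon n$, in time $\tilde O((\sqrt m/\epsilon)^d)\,\mathrm{poly}(n)+\mathrm{poly}(n/\epsilon)$;*

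*(b) $\min_{\theta\in\Theta} f_\theta(\mathcal U)\ge(1-1/e)\mathrm{OPT}$, in time $\tilde O((nmk)^{d/2})\,\mathrm{poly}(n)$.*

*Proof.* Construct $C$ by Lemma 4. Estimating $f_{\theta'}(\mu)$ within $\xi/2$ for every $\theta'\in C$ and returning the point with the smallest estimate gives an adversary for $C$. By Lemma 5,

$$f_{\theta'}(\mathcal U)\ge A:=\Big(1-\frac1e+\frac1{18k}\Big)\mathrm{OPT}\quad\text{for all }\theta'\in C.$$

Hence $\sqrt{f_\theta(\mathcal U)}\ge\sqrt A-\eta\sqrt n$ for all $\theta\in\Theta$. Either $f_\theta(\mathcal U)\ge A$, or

$$A-f_\theta(\mathcal U)=\Big(\sqrt A-\sqrt{f_\theta(\mathcal U)}\Big)\Big(\sqrt A+\sqrt{f_\theta(\mathcal U)}\Big)\le2\eta\sqrt{n\,\mathrm{OPT}}.$$

For (a), take $\eta=\epsilon/2$. For (b), take $\eta=1/(36\sqrt{nk})$. The loss is then at most $\frac1{18}\sqrt{\mathrm{OPT}/k}\le\mathrm{OPT}/(18k)$. $\blacksquare$

For a stable model that is not monotone, (1) shows that enumerating a grid of $\ell_1$-mesh $\xi/(2nm)$ gives an adversary for $\Theta$. So BRIO attains $(1-1/e)\mathrm{OPT}$ for every stable model in time $\tilde O((nm)^d)\,\mathrm{poly}(n)$.

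The distribution in Theorem 1 uses polynomially many sets. At the price of a relative error $\epsilon$, one can use logarithmically many sets, or a single larger set. KKS state a logarithmic support size together with absolute error $2\epsilon$. The regret bound they invoke is for $[0,1]$-valued functions, however, so at that support size their argument gives an error of order $\epsilon n$.

**Corollary 1.** *For a standard model and $\epsilon\in(0,1/2)$, one can find each of the following with probability $1-\delta$ in time $\tilde O((\sqrt n/\epsilon)^d)\,\mathrm{poly}(n/\epsilon)$:*

*(a) a uniform distribution over $O(\epsilon^{-2}\log(n/\epsilon))$ sets of size at most $k$, with robust value at least $(1-1/e-\epsilon)\mathrm{OPT}_{\rm set}$;*

*(b) a set of size at most $k\big(\frac d2\ln n+O(\ln\frac{\ln n}{\epsilon})\big)$, with robust value at least $(1-\epsilon)\mathrm{OPT}_{\rm set}$.*

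The proof, in Appendix A, feeds the multiplicative cover given by Lemma 1(a) to the algorithms of R. Chen et al. (2017) and Krause et al. (2008).

## 5. Lower Bound

We now show that the dependence on $d$ is inherent in the problem. We use the randomized form of SETH (Impagliazzo and Paturi, 2001): for every $c<1$ there is a $q$ such that $q$-SAT on $\nu$ variables has no bounded-error algorithm with running time $O(2^{c\nu})$.

**Theorem 3.** *Assume randomized SETH. Fix $d\ge6$ and $\gamma>0$, and let $\Theta=[0,1]^{d-1}\times\{1\}$ and $k=1$. Consider algorithms that, on graphs without isolated nodes, output with probability at least $2/3$ an explicit distribution $\mu$ satisfying*
$$\min_{\theta\in\Theta}f_\theta(\mu)\ge0.6\,\mathrm{OPT}_{\rm set}-10^{-4}n. \tag{4}$$
*No such algorithm runs in time*

*(a) $O(m^{(d-1)/2-\gamma})$ for the monotone stable link $h(t)=\min\{1,\max\{0,t\}\}$;*

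*(b) $O(n^{(d-1)/5})$ for any one of the three standard links;*

*(c) $O(m^{d-1-\gamma})$ for stable models with a piecewise linear link given in the input.*

Theorem 2(a) achieves (4) in time $m^{d/2+O(1)}$, which matches part (a) up to an additive constant in the exponent. Part (c) shows that this running time cannot be extended to all stable models.

The reduction stores a truth assignment in the binary digits of $\theta$ and builds a network that transmits when the assignment violates a clause. The three exponents reflect the number of edges used to read one digit. The full proof is in Appendix B.

## 6. Conclusion

For the linear, logistic and probit models, we reduced the cost of each hyperparameter dimension from $nm/\epsilon$ to about $\sqrt n$ and removed the additive error. For monotone stable models with error $\epsilon n$, the cost per dimension is about $\sqrt m$, which is optimal under SETH.

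Two gaps remain. For the standard links, our bounds place the optimal exponent of $n$ between $(d-1)/5$ and $d/2+O(1)$. For general monotone links without additive error, we do not know whether Theorem 2(b) is optimal. The results are theoretical: we have not optimized the polynomial overhead or run experiments.

## References

- Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- Chen, R., Lucier, B., Singer, Y., and Syrgkanis, V. Robust optimization for non-convex objectives. *NIPS*, 2017. arXiv:1707.01047.
- Chen, W., Lin, T., Tan, Z., Zhao, M., and Zhou, X. Robust influence maximization. *KDD*, 2016. arXiv:1601.06551.
- Dewan, V. and Muirhead, S. Upper bounds on the one-arm exponent for dependent percolation models. *Probab. Theory Related Fields*, 2023.
- Domingos, P. and Richardson, M. Mining the network value of customers. *KDD*, 2001.
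- Haussler, D. and Welzl, E. $\epsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
- He, X. and Kempe, D. Robust influence maximization. *KDD*, 2016. arXiv:1602.05240.
- Hutchcroft, T. On the derivation of mean-field percolation critical exponents from the triangle condition. *J. Stat. Phys.*, 2022. arXiv:2106.06400.
- Impagliazzo, R. and Paturi, R. On the complexity of $k$-SAT. *J. Comput. System Sci.*, 2001.
- Kalimeris, D., Kaplun, G., and Singer, Y. Robust influence maximization for hyperparametric models. *ICML*, 2019. arXiv:1903.03746.
- Kalimeris, D., Singer, Y., Subbian, K., and Weinsberg, U. Learning diffusion using hyperparameters. *ICML*, 2018.
- Kempe, D., Kleinberg, J., and Tardos, É. Maximizing the spread of influence through a social network. *KDD*, 2003.
- Krause, A., McMahan, H. B., Guestrin, C., and Gupta, A. Robust submodular observation selection. *JMLR*, 2008.
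- Krause, A., Roper, A., and Golovin, D. Randomized sensing in adversarial environments. *IJCAI*, 2011.
- Moore, E. F. and Shannon, C. E. Reliable circuits using less reliable relays. *J. Franklin Inst.*, 1956.
- Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. An analysis of approximations for maximizing submodular set functions I. *Math. Programming*, 1978.
- O'Donnell, R. and Servedio, R. Learning monotone decision trees in polynomial time. *SIAM J. Comput.*, 2007.
- Renegar, J. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.*, 1992.
- Rivlin, T. J. *The Chebyshev Polynomials*. Wiley, 1974.
- Saha, A., Cautis, B., Xiao, X., and Lakshmanan, L. V. S. Hyperparametric robust and dynamic influence maximization. *AAAI*, 2025. arXiv:2412.11827.
- Streeter, M. and Golovin, D. An online algorithm for maximizing submodular functions. *NIPS*, 2008.
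- Valiant, L. G. Short monotone formulae for the majority function. *J. Algorithms*, 1984.
- Wilder, B. Equilibrium computation and robust optimization in zero sum games with submodular structure. *AAAI*, 2018. arXiv:1710.00996.
- Wu, C., Heidari, M., Grama, A., and Szpankowski, W. Precise regret bounds for log-loss via a truncated Bayesian algorithm. *NeurIPS*, 2022. arXiv:2205.03728.

## A. Omitted Proofs

### A.1 Proof of Lemma 2

*Logistic link.* Take $Z=\Theta$ and let $\kappa$ be the identity, so (i) is immediate. Let $t$ be real, let $p=\sigma(t)$, and let $w\in\mathbb C$ with $|w|\le1/4$. Then $|e^w-1|\le2|w|\le1/2$, so

$$|\sigma(t+w)-p|=\left|\frac{p(1-p)(e^w-1)}{1+p(e^w-1)}\right|\le4|w|\,p(1-p). \tag{5}$$

For $w=(z-z_0)^\top x_e$ we have $|w|\le d\|z-z_0\|_\infty$. Hence $K=4d$ works.

*Probit link.* Use the same $Z$ and $\kappa$. The function $\Phi$ is entire, and $|\Phi'(t+w)|\le e^{1/2}/\sqrt{2\pi}<1$ for real $t$ and $|w|\le1$. On $\Theta$ we have $p_e(1-p_e)\ge\Phi(-Bd)/2$. Hence $K=2d/\Phi(-Bd)$ works.

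*Linear link.* Let $W=\ln(2Bdnm/\zeta)$, $Z=[-W,W]^d$, and

$$\kappa_i(z)=a_i+(b_i-a_i)\sigma(z_i).$$

Every $\theta\in\Theta$ is within $\ell_1$-distance $2Bd\,e^{-W}=\zeta/(nm)$ of $\kappa(Z)$. Stability and (1) give (i).

Both $p_e$ and $1-p_e$ are nonnegative affine functions on the box $\Theta$. Expand each around a corner at which it is smallest. This writes each of $q_e$ and $1-q_e$ as a nonnegative linear combination of the functions $1$, $\sigma(z_i)$ and $1-\sigma(z_i)$. By (5), these functions change by a relative amount at most $4\|z-z_0\|_\infty$. Therefore

$$|q_e(z)-q_e(z_0)|\le4\|z-z_0\|_\infty\min\{q_e(z_0),1-q_e(z_0)\}.$$

Since $\min\{p,1-p\}\le2p(1-p)$, we may take $K=8$. $\blacksquare$

### A.2 Proof of Lemma 5

For any sequence of $T$ gain vectors in $[0,n]^V$, exponential weights with rate $\lambda$ has regret at most $n\sqrt{(T/2)\ln n}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). By the choice of $T$, this is at most $T\xi/k$. Replacing $\hat g$ by $g$ on both sides of the regret inequality gives, for each $j$,

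$$\frac1T\sum_t\langle w_{t,j},g_{t,j}\rangle\ge\max_v\frac1T\sum_tg_{t,j}(v)-\frac{3\xi}k. \tag{6}$$

Let $u_j=\frac1T\sum_t\mathbb E f_{\theta_t}(S_{t,j})$. Then $u_0=0$, and the left side of (6) equals $u_j-u_{j-1}$.

Let $S^*$ maximize $\frac1T\sum_tf_{\theta_t}(S)$ over $|S|\le k$, and call the maximum $u^*$. Averaging over an optimal distribution shows that $u^*\ge\mathrm{OPT}$. By monotonicity and submodularity,

$$\sum_{v\in S^*}g_{t,j}(v)\ge f_{\theta_t}(S^*)-\mathbb Ef_{\theta_t}(S_{t,j-1}).$$

So (6) gives $u_j-u_{j-1}\ge(u^*-3\xi-u_{j-1})/k$. Put $\alpha_k=1-(1-1/k)^k$. Induction on $j$ gives

$$u_k\ge\alpha_k(u^*-3\xi)\ge\alpha_k\mathrm{OPT}-3\xi.$$

For $\theta\in\Theta'$, the adversary guarantees $f_\theta(\mu_t)\ge f_{\theta_t}(\mu_t)-\xi$. Averaging over $t$ gives $f_\theta(\bar\mu)\ge u_k-\xi\ge\alpha_k\mathrm{OPT}-4\xi$.

To pass from $\bar\mu$ to $\mathcal U$, consider a grid in $\Theta$ of $\ell_1$-mesh $\xi/(3nm)$. It has $n^{O(d)}$ points and is used only in the analysis. By Hoeffding's inequality and a union bound, $|f_\theta(\mathcal U)-f_\theta(\bar\mu)|\le\xi/3$ at every grid point. By stability and (1), the difference is at most $\xi$ throughout $\Theta$. Hence $f_\theta(\mathcal U)\ge\alpha_k\mathrm{OPT}-5\xi$ on $\Theta'$.

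Finally, $(1-1/k)^k\le e^{-1-1/(2k)}\le e^{-1}\frac{2k}{2k+1}$, so $\alpha_k\ge1-1/e+1/(9k)$. The lemma follows because $5\xi=1/18\le\mathrm{OPT}/(18k)$. $\blacksquare$

### A.3 Proof of Corollary 1

Apply Lemma 2 with $\zeta=\epsilon$. Divide $Z$ into $l=\tilde O((\sqrt n/\epsilon)^d)$ boxes of half-width at most $\epsilon/(K\sqrt n)$, with centers $z_1,\dots,z_l$. Along a segment from $z_i$ to a point $z$ of its box, parametrized by $[0,1]$, Lemma 2(ii) gives $|q_e'|\le(\epsilon/\sqrt n)q_e(1-q_e)$. By Lemma 1(a), $f_{\kappa(z)}(S)$ and $f_{\kappa(z_i)}(S)$ are within a factor $e^\epsilon$ of each other for every $S$.

For each $i$, let $\hat f_i$ be the average reach over $O(n^2\epsilon^{-2}(n+\log(l/\delta)))$ live-edge graphs sampled at $\kappa(z_i)$. This function is monotone and submodular. By a union bound, it is within $\epsilon$ of $f_{\kappa(z_i)}$ on all $2^n$ sets.

All these functions are at least $1$ on nonempty sets, so an additive error $\epsilon$ is a factor of at most $e^\epsilon$. Consequently:

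- every $\theta\in\Theta$ has an index $i$ with $f_\theta(S)\ge e^{-3\epsilon}\hat f_i(S)$ for all $S$;
- $\hat c:=\max_{|S|\le k}\min_i\hat f_i(S)\ge e^{-\epsilon}\mathrm{OPT}_{\rm set}$.

Try each power $c$ of $e^\epsilon$ in $[1,n]$, and keep the output with the best worst-case value under the $\hat f_i$. One guess satisfies $e^{-\epsilon}\hat c\le c\le\hat c$. For this guess, the functions $\phi_i=\min\{\hat f_i/c,1\}$ are monotone and submodular, and some set of size at most $k$ makes all of them equal to $1$.

(a) Given $l$ monotone submodular functions with values in $[0,1]$, the algorithm of R. Chen et al. (2017) runs greedy $O(\epsilon^{-2}\log l)$ times on weighted averages of them. The uniform distribution on its outputs has worst-case value at least $1-1/e$ times the max-min value, less $\epsilon$. For the $\phi_i$, this is $1-1/e-\epsilon$.

(b) Following Krause et al. (2008), run greedy on $\sum_i\phi_i$. Each step multiplies the deficit $l-\sum_i\phi_i$ by at most $1-1/k$. After $\lceil k\ln(l/\epsilon)\rceil$ steps the deficit is at most $\epsilon$, so every $\phi_i$ is at least $1-\epsilon$.

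In both cases we transfer the guarantee using $f_\theta\ge e^{-3\epsilon}c\,\phi_i\ge e^{-5\epsilon}\mathrm{OPT}_{\rm set}\,\phi_i$. Rescaling $\epsilon$ by a constant completes the proof. $\blacksquare$

## B. Lower Bound

We prove Theorem 3. Take a $q$-CNF formula on $\nu$ variables, with $q$ fixed and $\nu$ large. After removing duplicates it has $O(\nu^q)$ clauses. Split the variables into $d-1$ blocks of at most $b=\lceil\nu/(d-1)\rceil$ variables, and put $N=2^b$. The size of the formula is polylogarithmic in $N$.

For $0\le j<N$, let $I_j=[j/N,(j+1)/N]$. We read $\theta_i\in I_j$ as assigning the binary digits of $j$ to block $i$. Since $\theta_d=1$, any affine function of $\theta_i$ with coefficients in $[-1,1]$ can serve as $\theta^\top x_e$.

A *network* is a directed graph with an input node, which no edge enters, and an output node, which no edge leaves. It *conducts* if a live path joins them. Networks in series conduct when all of them do, and networks in parallel conduct when one of them does. None of our finished networks has an edge directly from input to output, so these compositions keep the graph simple.

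### B.1 Reading a digit

A literal in block $i$ corresponds to the union $U$ of the intervals $I_j$ in which it is true. A *tester* for the literal is a network that

- conducts with probability at least $1-1/N$ whenever $\theta_i\in U$;
- conducts with probability at most $1/N$ whenever $\theta_i$ is the midpoint of an interval in which the literal is false.

For parts (a) and (b) we build testers from thresholds. Put $u=1/(16N)$ and

$$\ell_j^-(\theta)=\frac14\Big(\theta_i-\frac{j-1/4}{N}\Big),\qquad \ell_j^+(\theta)=\frac14\Big(\frac{j+5/4}{N}-\theta_i\Big).$$

Both functions are at least $u$ when $\theta_i\in I_j$. At the midpoint of any other interval, one of them is at most $-u$. Their coefficients, and their values on $\Theta$, have modulus at most $5/16$.

A *threshold* for $\ell$ is a network that conducts with probability at least $1-N^{-2}$ when $\ell\ge u$, and at most $N^{-2}$ when $\ell\le-u$. Put thresholds for $\ell_j^-$ and $\ell_j^+$ in series, and put these pairs in parallel over the $N/2$ intervals that make up $U$. By a union bound, the result is a tester.

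**(a) The clipped link.** Put $\lceil2\ln N/u\rceil$ two-edge paths in parallel, each with edge probabilities $h(\ell(\theta))$ and $h(1)=1$. This network never conducts when $\ell\le0$, and it fails with probability at most $N^{-2}$ when $\ell\ge u$. So it is a threshold, and a tester has $\tilde O(N^2)$ edges.

**(b) Standard links.** Start from a single edge. Repeatedly replace the current network by four independent copies of it, arranged as two parallel pairs in series. Each round maps the conduction probability $p$ to Valiant's function

$$A(p)=1-(1-p^2)^2.$$

This function is increasing, and $A(p)-p=p(1-p)(p^2+p-1)$. Its only fixed point in $(0,1)$ is $p^*=(\sqrt5-1)/2$, where $A'(p^*)=6-2\sqrt5>3/2$.

Suppose $|p-p^*|=\Omega(1/N)$. After $\log_{3/2}N+O(1)$ rounds the iterate has left a fixed neighborhood of $p^*$. After $O(1)$ more it is within $1/8$ of $0$ or of $1$, according to the sign of $p-p^*$. Since $A(p)\le2p^2$ and $1-A(p)\le4(1-p)^2$, another $\log_2\log_2N+O(1)$ rounds reduce this distance to $N^{-2}$. The final network has $\tilde O(N^{\log_{3/2}4})=O(N^{3.42})$ edges.

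For each standard link, $t^*=h^{-1}(p^*)$ lies in $(0,0.62)$, and $h'\ge1/6$ on $[-1,1]$. Choose a rational $\bar t$ within $u/2$ of $t^*$, and give every edge the probability $h(\bar t+\ell(\theta))$. The features lie in $[-1,1]$, and for the linear link the probabilities lie in $[0,1]$. The edge probability is at least $p^*+u/12$ when $\ell\ge u$, and at most $p^*-u/12$ when $\ell\le-u$. So the network is a threshold, and a tester has $O(N^{4.42})$ edges.

**(c) A nonmonotone link.** There are $2b$ possible sets $U$, which we call $U_0,\dots,U_{2b-1}$. Define $h(t)=-t$ on $[-1,0]$. On $[0,1]$ define

$$h\Big(\frac{y+1+3a}{6b}\Big)=\frac1{6b}\max\Big\{0,\ \frac1{2N}-\operatorname{dist}(y,U_a)\Big\},\qquad y\in[-1,2],\quad 0\le a<2b.$$

Extend $h$ by constants outside $[-1,1]$. The pieces vanish where they meet, so $h$ is $1$-Lipschitz. It has $\tilde O(N)$ linear pieces.

An edge with argument $(\theta_i+1+3a)/(6b)$ has probability $1/(12bN)$ when $\theta_i\in U_a$, and probability $0$ at the midpoints outside $U_a$. Follow it by an edge of probability $h(-1)=1$, and put $\lceil12bN\ln N\rceil$ such paths in parallel. This is a tester with $\tilde O(N)$ edges.

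### B.2 Testing the formula

For each clause, put in series the testers for the negations of its literals. Put these networks in parallel over all clauses. Call the result $\mathcal N$, and let $\pi(\theta)$ be the probability that it conducts.

Suppose the formula is unsatisfiable. For any $\theta$, choose intervals containing $\theta_1,\dots,\theta_{d-1}$. The corresponding assignment violates some clause. Hence $\pi(\theta)\ge1-q/N\ge0.999$ for every $\theta\in\Theta$.

Suppose the formula is satisfiable. Let $\theta^*$ consist of the midpoints that encode a satisfying assignment. Every clause then has a tester that conducts with probability at most $1/N$. Hence $\pi(\theta^*)\le O(\nu^q)/N\le0.001$.

### B.3 Choosing the seed

Let $g$ be the number of nodes of $\mathcal N$, and put $M=10^6g$. Take $1000$ copies of $\mathcal N$ that share their input node $s$ and nothing else. Join each output node to $2000g$ new leaves. Add a separate node $s'$ joined to $M/10$ further leaves. Every edge into a leaf has probability $1/2$, which each of our links can realize independently of $\theta$.

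The graph has $n\le3M$ nodes, none of them isolated. For every $\theta$,

$$\pi(\theta)M\le f_\theta(\{s\})\le(\pi(\theta)+0.001)M,\qquad 0.05M\le f_\theta(\{s'\})\le0.051M.$$

Any other node reaches at most one copy of $\mathcal N$ and its leaves, so its influence is at most $1001g\le0.002M$.

Let $\mu$ satisfy (4).

- **If the formula is unsatisfiable,** then $\mathrm{OPT}_{\rm set}\ge0.999M$, and (4) guarantees at least $0.599M$. A distribution with $\mu(\{s\})\le1/2$ has value at most $(1.001+0.051)M/2=0.526M$. So $\mu(\{s\})>1/2$.
- **If the formula is satisfiable,** then $\mathrm{OPT}_{\rm set}\ge0.05M$, and (4) guarantees at least $0.0297M$. A distribution with $\mu(\{s\})\ge1/2$ has value at most $(0.002+0.051)M/2=0.0265M$ at $\theta^*$. So $\mu(\{s\})<1/2$.

Thus $\mu$ decides satisfiability.

In cases (a), (b) and (c), the size and construction time of the instance are $\tilde O(N^2)$, $O(N^{4.5})$ and $\tilde O(N)$, respectively. The running times in the theorem are then

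$$\tilde O(N^{d-1-2\gamma}),\qquad O(N^{0.9(d-1)}),\qquad \tilde O(N^{d-1-\gamma}).$$

Since $d\ge6$, each construction takes time $O(N^{0.9(d-1)})$. Also $N^{d-1}=O(2^\nu)$. In each case, therefore, $q$-SAT is solved in time $O(2^{c\nu})$ for a constant $c<1$ that does not depend on $q$. This contradicts randomized SETH. $\blacksquare$
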